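# Parameter-Free Hedging for Sleeping Experts in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *quantile regret* for sleeping experts, where the learner competes with the best $\epsilon$-fraction of the $N!$ rankings for every $\epsilon$ at once. Known methods either keep one weight per ranking or sample about $1/\epsilon$ rankings. We show that, for any fixed bound $K$ on the number of awake experts, the problem reduces in polynomial time to a worst-case prediction problem on only $O(\log(1/\epsilon))$ variables. We also prove a converse reduction.

With two awake experts, finding the best ranking is already NP-hard. For this case we obtain a polynomial-time algorithm with regret $O(\sqrt{T\log(1/\epsilon)}\,\log\log(1/\epsilon))$ under adversarial availability and losses. The bound does not depend on $N$ and is optimal up to its last factor. For larger even $K$, our exponent of $\log(1/\epsilon)$ is optimal among efficient algorithms if noisy XOR is hard. We also give a second-order version. The main tool is a moment inequality: the $n$-th moment norm of a multilinear form in random signs is comparable to its expected maximum after the variables are hashed into $n$ buckets.

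**Keywords:** sleeping experts, quantile bounds, parameter-free learning, second-order bounds

## 1 Introduction

The regret of Hedge grows with the logarithm of the number of experts. Parameter-free algorithms, beginning with NormalHedge (Chaudhuri et al., 2009), promise more. For every $\epsilon$ at once, their regret to the top $\epsilon$-fraction of the experts is of order $\sqrt{T\log(1/\epsilon)}$. Such a bound is most useful when the experts are too many to list, but that is also when these algorithms cannot be run.

Sleeping experts are a case in point. In round $t$, the learner must choose from an awake set $E_t\subseteq[N]$. A ranking $\sigma\in S_N$ chooses its top awake expert $\sigma(E_t)$ and has total loss $L_T(\sigma)=\sum_t l_{t,\sigma(E_t)}$. Write $\widehat L_T$ for the expected total loss of the learner.

**Definition 1** *The* ***$\epsilon$-quantile regret*** *is $R_T(\epsilon)=\widehat L_T-L_T(\sigma_\epsilon)$, where $\sigma_\epsilon$ has the $\lceil\epsilon N!\rceil$-th smallest loss among all rankings.*

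Our upper bounds hold for a stronger notion.

**Definition 2** *For a distribution $Q$ on $S_N$, its* ***mass*** *and the* ***regret to $Q$*** *are*

$$\epsilon(Q)=\Big(N!\sum_\sigma Q(\sigma)^2\Big)^{-1},\qquad R_T(Q)=\widehat L_T-\mathbb E_{\sigma\sim Q}L_T(\sigma).$$

The uniform distribution $Q$ on the best $\lceil\epsilon N!\rceil$ rankings has mass at least $\epsilon$, and $R_T(\epsilon)\le R_T(Q)$.

Bergam and Özcan studied second-order bounds for sleeping experts and asked whether parameter-free hedging extends to this setting. If computation is free, one can run a parameter-free algorithm on all $N!$ rankings. The obstacle is computational: as they show, finding the best ranking is NP-hard even when $|E_t|=2$.

We answer the question for every constant bound $K$ on $|E_t|$. Throughout, let

$$n(\epsilon)=\text{the least power of two that is at least }4\text{ and at least }\min\{\ln(1/\epsilon),N\}.$$

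Our results say that $n=n(\epsilon)$ takes the place of the number of experts.

- **An equivalence.** Any algorithm that predicts $K$-ary parities on $n$ variables per coordinate with regret $R$ yields $\epsilon$-quantile regret $O_K((R+\sqrt T)\ln^{K-1}n)$, for all $\epsilon$ at once and with polynomial overhead (Theorem 2). Conversely, quantile regret $R$ at $\epsilon=16^{-Kn}$ yields parity regret $O_K(R)$ (Theorem 4).

- **Polynomial-time quantile bounds.** For $K=2$ we obtain $R_T(\epsilon)=O(\sqrt{Tn}\,\ln n)$, and even inefficient algorithms need $\Omega(\sqrt{Tn})$ when $T\ge n$. For general $K$ we obtain $O_K(\sqrt{Tn^{\lceil K/2\rceil}}\,\ln^{K-1}n)$. For even $K\ge4$, the exponent of $n$ is optimal under the noisy XOR assumption.

- **Extensions.** We replace $T$ by the cumulative variance of the losses (Theorem 3). For online max-cut, and for pairwise prediction with a constant number of labels under any product prior, we obtain quantile regret $O(\sqrt{T(1+\log(1/\epsilon))})$ in polynomial time (Theorem 5).

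The algorithm hashes the experts into $n$ buckets and learns one sign per bucket for each position in the awake set. We prove that this small random class captures an inverse-polylogarithmic fraction, in $n$, of the advantage of the $\epsilon$-quantile. Boosting over independent hashes recovers the rest.

## 2 Background

This section fixes the two games that we relate, reviews earlier work, and lists the published inequalities used in the proofs.

### 2.1 Definitions

**Sleeping Experts** Fix $2\le K\le N$ and a horizon $T$. In each round $t$:

1. The adversary reveals a nonempty set $E_t$ with $|E_t|\le K$.
2. The learner chooses a distribution $\pi_t$ on $E_t$.
3. The adversary reveals $l_t\in[0,1]^{E_t}$, and the learner loses $\langle\pi_t,l_t\rangle$.

We write $E_t=\{e_{t,1}<\dots<e_{t,k_t}\}$ and identify vectors on $E_t$ with vectors in $\mathbb R^{k_t}$. For second-order bounds, the learner also has a hint $m_t\in[0,1]^{E_t}$ before it acts. We set

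$$V=\sum_{t=1}^T|l_t-m_t|^2,$$

where $|\cdot|$ is the Euclidean norm. Without hints we take $m_t=0$.

As in Kleinberg et al. (2010), the learner sees $E_t$ before acting. We state our bounds for every fixed input sequence. They extend to adaptive adversaries in the usual way, by rerunning the algorithm on the history with fresh randomness in each round.

**Parity Prediction** In each of at most $T$ rounds, a *predictor* receives $(i_{t,1},\dots,i_{t,K})\in[n]^K$, outputs $v_t$ with $|v_t|\le(2n)^K$, and then sees $y_t\in[-1,1]$. For $\eta\in[0,1]$, it has **cost** $(\rho,\eta)$ if on every fixed sequence

$$\max_{s^1,\dots,s^K\in\{\pm1\}^n}\sum_t y_t\prod_{b=1}^K s^b_{i_{t,b}}-\mathbb E\sum_t y_tv_t\le\rho+\eta\sum_t y_t^2. \tag{1}$$

Cost $(\rho,0)$ is an ordinary regret bound.

**Conventions** The letter $C$ denotes an absolute constant, and $C_K$ a constant depending only on $K$. Their values may change from line to line. Polynomial time means polynomial in $N$ and $T$ for fixed $K$. The convex minimizations and matrix exponentials below need only inverse-polynomial accuracy, and we ignore the resulting error.

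### 2.2 Results for Sleeping Experts

Kleinberg et al. (2010) showed that the minimax regret to the best ranking is $\Theta(\sqrt{TN\log N})$. Their algorithm keeps $N!$ weights, as does the variance-dependent version of Bergam and Özcan. For unrestricted awake sets, an efficient no-regret algorithm would learn DNF formulas (Kanade and Steinke, 2014). This is why we bound $K$. Emamjomeh-Zadeh et al. (2021) instead allow a multiplicative approximation.

The case $K=2$ is known as *online gambling*. Hazan et al. (2012) solved it in polynomial time with regret $O(\sqrt{TN\log^3N})$, and Moridomi et al. (2018) improved this to $O(\sqrt{TN}\log N)$. Our bound recovers the latter at $\epsilon=1/N!$.

Christiano (2014) gave a polynomial-time algorithm with regret $O(\sqrt{DT})$ for pairwise prediction against all $\pm1$ labelings of $D$ items. As he observed, one can treat each half of a $K$-tuple as an item. This gives a polynomial-time parity predictor of cost

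$$\Big(C\sqrt{Tn^{\lceil K/2\rceil}},\ 0\Big). \tag{2}$$

### 2.3 Results for Quantile Bounds

Quantile bounds were introduced by Chaudhuri et al. (2009). They were refined by Luo and Schapire (2015), Koolen and van Erven (2015), Orabona and Pál (2016), and Freund et al. (2026). The general algorithms in these papers keep a weight for each expert. The combinatorial algorithm of Koolen and van Erven instead projects onto the convex hull of the class, over which optimization is NP-hard in our case.

One can also hedge over about $1/\epsilon$ sampled rankings, but this is efficient only for inverse-polynomial $\epsilon$. To our knowledge, no polynomial-time guarantee was available between this regime and the worst case. For example, at $K=2$ and $\epsilon=e^{-\sqrt N}$, we improve the regret from $\sqrt{TN}\log N$ to $\sqrt T\,N^{1/4}\log N$.

To combine a few learners, we use optimistic Hedge (Rakhlin and Sridharan, 2013). Give learner $j$ prior weight at least $1/(j(j+1))$, use learning rate $\beta$, and let the hint for a learner be its loss on $m_t$. The regret to learner $j$ is then at most

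$$\frac{\ln(j(j+1))}{\beta}+\beta V. \tag{3}$$

### 2.4 Results for Random Signs

The letters $\xi,\zeta,\xi^1,\xi^2,\dots$ denote independent vectors of independent uniform signs. We write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ and assume $p\ge2$ in the facts below. A *$k$-linear form* is

$$Z(\xi^1,\dots,\xi^k)=\sum_{i_1,\dots,i_k}G_{i_1\dots i_k}\,\xi^1_{i_1}\cdots\xi^k_{i_k}.$$

**(F1) Contraction and symmetrization.** Multiplying each $\xi^b_i$ by a constant in $[-1,1]$ does not increase $\|Z\|_p$. For independent $Y_i$,
$$\Big\|\sum_iY_i\Big\|_p\le\Big|\sum_i\mathbb EY_i\Big|+2\Big\|\sum_i\xi_iY_i\Big\|_p.$$

**(F2) Khintchine's inequality, iterated.** We have $\|Z\|_1\ge2^{-k/2}\|Z\|_2$ and $\|Z\|_p\le p^{k/2}\|Z\|_2$.

**(F3) Rosenthal's inequality** (Pinelis, 1994). For independent mean-zero $Y_i$,
$$\Big\|\sum_iY_i\Big\|_p\le C\sqrt p\Big(\sum_i\|Y_i\|_2^2\Big)^{1/2}+Cp\Big(\sum_i\|Y_i\|_p^p\Big)^{1/p}.$$

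**(F4) Decoupling** (de la Peña, 1992). Let $X$ have independent coordinates, and let $X^1,\dots,X^k$ be independent copies of $X$. For bounded kernels, with sums over distinct indices,
$$\Big\|\sum f_{i_1\dots i_k}(X_{i_1},\dots,X_{i_k})\Big\|_p\le C_k\Big\|\sum f_{i_1\dots i_k}(X^1_{i_1},\dots,X^k_{i_k})\Big\|_p.$$

**(F5) Moments of seminorms** (Dilworth and Montgomery-Smith, 1993). Let $B_p=\{u:\max_i|u_i|\le1,\ |u|^2\le p\}$. For every seminorm $\nu$, the quantities
$$\|\nu(\xi)\|_p\qquad\text{and}\qquad\mathbb E\nu(\xi)+\sup_{u\in B_p}\nu(u)$$
are within an absolute constant factor of each other.

## 3 Relating Quantiles to Other Benchmarks

We first show that Definition 2 covers the mixture benchmark. We then bound the advantage of a quantile by that of the best member of a small random class.

### 3.1 Mixtures of Experts

For a positive vector $u$, the *distributional loss* is $L_T(u)=\sum_t\sum_{i\in E_t}u_il_{t,i}/u(E_t)$.

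**Claim 1** *There is a distribution $Q_u$ on rankings with $L_T(u)=\mathbb E_{\sigma\sim Q_u}L_T(\sigma)$ and*
$$\ln\frac1{\epsilon(Q_u)}\le\sum_i\ln^2\frac{u_i}{\min_ju_j}.$$
*If $u$ is constant outside a set of $s$ experts, then also $\ln(1/\epsilon(Q_u))\le s\ln N$.*

**Proof** Let $\lambda_i=u_i/\min_ju_j$. Rank the experts in increasing order of independent exponential scores with rates $\lambda_i$. This is the classical Plackett–Luce model (Yellott, 1977). Expert $i$ is first in $E$ with probability $u_i/u(E)$, which gives the identity.

Rates all equal to one give the uniform ranking, and $1/\epsilon(Q_u)$ is the second moment of the likelihood ratio under that law. Passing from scores to rankings can only lower this moment. Hence $1/\epsilon(Q_u)\le\prod_i\lambda_i^2/(2\lambda_i-1)$. For $x\ge0$, the function $2x-\ln(2e^x-1)$ vanishes at zero and has derivative at most $2(1-e^{-x})\le2x$. It is therefore at most $x^2$, which gives the first bound.

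In the last case, $Q_u$ is invariant under permutations of $N-s$ experts. So $Q_u(\sigma)\le1/(N-s)!$, and $1/\epsilon(Q_u)\le N^s$. ■

The identity gives $L_T(u)\ge\min_\sigma L_T(\sigma)$, also for $u$ with zero entries by continuity, wherever $L_T(u)$ is defined. With Lemma 1 of Bergam and Özcan, this confirms their conjecture that $\inf_uL_T(u)=\min_\sigma L_T(\sigma)$. The observation is elementary, and the relevance of the Plackett–Luce model to these benchmarks is also noted in arXiv:2509.18138.

### 3.2 Moments and Hashing

A *sketch* $S$ consists of a uniformly random map $h:[N]\to[n]$ and independent uniform signs $\theta_1,\dots,\theta_N$, as in Charikar et al. (2002). It sends $s\in\{\pm1\}^n$ to the vector $Ss\in\{\pm1\}^N$ given by

$$(Ss)_i=\theta_is_{h(i)}.$$

For a $k$-linear form $Z$ and independent sketches $S^1,\dots,S^k$, define

$$\mathrm{Hash}_n(Z)=\mathbb E\max_{s^1,\dots,s^k\in\{\pm1\}^n}\big|Z(S^1s^1,\dots,S^ks^k)\big|.$$

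**Theorem 1** *For every $k$-linear form $Z$ and every integer $n\ge2$,*
$$C^{-k}\|Z\|_n\le\mathrm{Hash}_n(Z)\le2^k\|Z\|_n.$$

For $k=1$, with a partition chosen to fit the coefficients, this goes back to Montgomery-Smith (1990). Litvak et al. (1998) relate moments of norms on the sphere to random rotations in a similar spirit. What matters here is that the sketches do not depend on $Z$, so an online learner can draw them in advance.

**Proof** Each of the $2^{kn}$ choices of $(s^1,\dots,s^k)$ gives independent uniform sign vectors. Bounding the $n$-th power of the maximum by the sum of the $n$-th powers gives the upper bound.

For the lower bound, we first show that every seminorm $\nu$ satisfies

$$\|\nu(\xi)\|_n\le C\,\mathbb E\max_s\nu(Ss). \tag{4}$$

Clearly $\mathbb E\nu(\xi)\le\mathbb E\max_s\nu(Ss)$. By (F5), it remains to bound $\nu(u)$ for $u\in B_n$. Choose $a$ with $\langle a,u\rangle=\nu(u)$ and $\langle a,\cdot\rangle\le\nu$. Let $a^{(r)}$ and $u^{(r)}$ be the restrictions to the bucket $h^{-1}(r)$. By (F2),

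$$\mathbb E\max_s\nu(Ss)\ge\mathbb E\sum_{r=1}^n\Big|\sum_{i:h(i)=r}a_i\theta_i\Big|\ge\frac1{\sqrt2}\,\mathbb E\sum_{r=1}^n|a^{(r)}|.$$

Call bucket $r$ *light* if $|u^{(r)}|\le2$. For each $i$ we have $\mathbb E|u^{(h(i))}|^2\le u_i^2+|u|^2/n\le2$. So $i$ lands in a light bucket with probability at least $1/2$. In a light bucket, Cauchy–Schwarz gives $|a^{(r)}|\ge\frac12\sum_{i:h(i)=r}|a_iu_i|$. Therefore

$$\mathbb E\sum_r|a^{(r)}|\ge\frac14\sum_i|a_iu_i|\ge\frac{\nu(u)}4,$$

which proves (4).

We now replace the sign vectors one at a time. For $0\le j\le k$, let

$$\Phi_j(\xi^{j+1},\dots,\xi^k)=\mathbb E_{S^1,\dots,S^j}\max_{s^1,\dots,s^j}\big|Z(S^1s^1,\dots,S^js^j,\xi^{j+1},\dots,\xi^k)\big|.$$

With its other arguments fixed, $\Phi_{j-1}$ is a seminorm in $\xi^j$. Applying (4) and then moving the maximum over $s^j$ inside the expectation gives

$$\big(\mathbb E_{\xi^j}\Phi_{j-1}^n\big)^{1/n}\le C\,\mathbb E_{S^j}\max_{s^j}\Phi_{j-1}(S^js^j,\xi^{j+1},\dots,\xi^k)\le C\,\Phi_j.$$

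Hence $\|\Phi_{j-1}\|_n\le C\|\Phi_j\|_n$. Since $\Phi_0=|Z|$ and $\Phi_k=\mathrm{Hash}_n(Z)$, the theorem follows. ■

### 3.3 From Rankings to Signs

Comparing two experts amounts to a triangular truncation of a matrix. In operator norm, truncation can cost a factor of $\log N$ (Kwapień and Pełczyński, 1970). We need the fact that for the $p$-th moment it costs only $\log p$.

For an $N\times N$ matrix $G$, write $\|G\|_{(p)}=\|\xi^\top G\zeta\|_p$.

**Lemma 1** *Let $x,x'\in\mathbb R^N$, and let $G^<_{ij}=G_{ij}\mathbf 1[x_i<x'_j]$. For $p\ge4$,*
$$\|G^<\|_{(p)}\le C\ln(\min\{p,N\})\,\|G\|_{(p)}.$$

**Proof** Put the rows and columns in one list, so that row $i$ precedes column $j$ exactly when $x_i<x'_j$. We use two observations.

(a) Let $I_1,I_2,\dots$ be disjoint sets of rows, and $J_1,J_2,\dots$ disjoint sets of columns. Keeping only the blocks $I_r\times J_r$ does not increase $\|\cdot\|_{(p)}$. To see this, multiply the rows in $I_r$ and the columns in $J_r$ by a common random sign, set all remaining rows and columns to zero, and average using (F1).

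(b) Cut the list into $m$ intervals, and keep the entries whose row lies in an earlier interval than their column. This increases $\|\cdot\|_{(p)}$ by a factor of at most $\lceil\log_2m\rceil$. Indeed, group the entries by the first binary digit at which the two interval numbers differ. Each group has the form in (a).

Cutting into singletons gives the bound $C\ln N$.

For the other bound, normalize the Frobenius norm of $G$ to one, so that $\|G\|_{(p)}\ge1$. Give each row and column a weight equal to its squared norm. The total weight is two. Let $\delta=p^{-8}$. Cut the list greedily into maximal intervals, each of which is a singleton or has weight at most $\delta$. Any two consecutive intervals weigh more than $\delta$, so there are at most $4/\delta+1$ intervals. By (b), the part of $G^<$ between different intervals has norm at most $C\ln p\,\|G\|_{(p)}$.

Let $G_r$ be the block whose rows and columns both lie in interval $r$, and let $d_r$ be its Frobenius norm. A singleton has an empty block, so $d_r^2\le\delta$ for all $r$. Also $|d|\le1$. It follows that

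$$\Big(\sum_rd_r^p\Big)^{1/p}\le\Big(\sum_rd_r^4\Big)^{1/4}\le\delta^{1/4}=p^{-2}.$$

The variables $\xi^\top G_r^<\zeta$ are independent and have mean zero. By (F3) and (F2),

$$\Big\|\sum_rG_r^<\Big\|_{(p)}\le C\sqrt p\,|d|+C.$$

It remains to show that $\sqrt p\,|d|\le C\|G\|_{(p)}$, and we may assume $\sqrt p\,|d|>1$. Then $\sqrt p\,d/|d|$ has entries at most $p\sqrt\delta\le1$, so it belongs to $B_p$. By (F5), $\sqrt p\,|d|\le C\|\sum_r\tau_rd_r\|_p$, where the $\tau_r$ are fresh uniform signs.

The variables $Y_r=\xi^\top G_r\zeta$ are independent and symmetric, and $\mathbb E|Y_r|\ge d_r/2$ by (F2). Using (a), Jensen's inequality and (F1) in turn,

$$\|G\|_{(p)}\ge\Big\|\sum_rY_r\Big\|_p=\Big\|\sum_r\tau_r|Y_r|\Big\|_p\ge\Big\|\sum_r\tau_r\mathbb E|Y_r|\Big\|_p\ge\frac12\Big\|\sum_r\tau_rd_r\Big\|_p.\qquad ■$$

Now fix awake sets $E_t$ and arbitrary vectors $y_t\in[-1,1]^{k_t}$. Let $F(\sigma)$ be the sum over $t$ of the entry of $y_t$ belonging to the expert $\sigma(E_t)$. Let

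$$\mathcal J=\{(k,a,A):1\le a\le k\le K,\ A\subseteq[k]\},\qquad |\mathcal J|\le\kappa:=K^22^K.$$

For $(k,a,A)\in\mathcal J$, define the $|A|$-linear form

$$Z_{k,a,A}=\sum_{t:k_t=k}y_{t,a}\prod_{b\in A}\xi^b_{e_{t,b}}.$$

When $A$ is empty, this form is a constant and $\mathrm{Hash}_n$ is its absolute value.

**Lemma 2** *For a uniformly random ranking $\sigma$ and $p\ge4$,*
$$\|F(\sigma)\|_p\le C_K\ln^{K-1}(\min\{p,N\})\sum_{j\in\mathcal J}\|Z_j\|_p.$$

**Proof** Generate $\sigma$ by sorting independent uniform scores $X_i\in[0,1]$. Then $F=\sum_{k,a}F_{k,a}$, where

$$F_{k,a}=\sum_{t:k_t=k}y_{t,a}\prod_{b\in[k]\setminus\{a\}}\mathbf 1[X_{e_{t,a}}<X_{e_{t,b}}].$$

Fix $k$ and $a$. By (F4), at the cost of a constant we may use an independent score vector $X^b$ in each position $b$.

Given all the other vectors, the sum has the form $\sum_if_i(X^b_i)$. Apply symmetrization to it. The mean term is $\int_0^1\sum_if_i(x)\,dx$, an average of sums in which all scores in position $b$ are equal. The other term inserts the sign $\xi^b_{e_{t,b}}$ into round $t$. Doing this for each $b$ and using the triangle inequality gives

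$$\|F_{k,a}\|_p\le C_K\sum_{A\subseteq[k]}\sup_x\Big\|\sum_{t:k_t=k}y_{t,a}\prod_{b\in A}\xi^b_{e_{t,b}}\prod_{b\in[k]\setminus\{a\}}\mathbf 1[x^a_{e_{t,a}}<x^b_{e_{t,b}}]\Big\|_p.$$

Here the supremum is over fixed score vectors $x^1,\dots,x^k$ such that $x^b$ is constant for $b\notin A$.

We remove the $k-1$ indicators one at a time. If neither $a$ nor $b$ is in $A$, the indicator is constant. If exactly one is in $A$, it multiplies the signs in that position by zeros and ones, and (F1) removes it. If both are in $A$, condition on the signs in the other positions. The indicator is then a triangular truncation of a bilinear form in $\xi^a$ and $\xi^b$, and Lemma 1 removes it. What remains is $Z_{k,a,A}$. ■

**Corollary 1** *Let $\Lambda_n=C_K\ln^{K-1}n$ for a sufficiently large $C_K$. If $n\ge4$ and $n\ge\min\{\ln(1/\epsilon(Q)),N\}$, then*
$$\mathbb E_{\sigma\sim Q}F(\sigma)\le\Lambda_n\sum_{j\in\mathcal J}\mathrm{Hash}_n(Z_j).$$

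**Proof** First suppose that $n\ge\ln(1/\epsilon(Q))$. Let $\varphi=N!\,Q$ be the density of $Q$ with respect to the uniform law. By the inequalities of Hölder and Jensen,

$$\mathbb E_QF\le\big(\mathbb E_Q\varphi^{1/(n-1)}\big)^{(n-1)/n}\|F\|_n\le(\mathbb E_Q\varphi)^{1/n}\|F\|_n\le e\|F\|_n.$$

Now apply Lemma 2 and Theorem 1.

If instead $n\ge N$, let $p\to\infty$ in Lemma 2. This bounds $\max|F|$ by $C_K\ln^{K-1}N\sum_j\max|Z_j|$. Each $Z_j$ depends on at most $KN$ signs, so $\max|Z_j|\le2^K\|Z_j\|_n$. Theorem 1 again finishes the proof. ■

## 4 Quantile Bounds for Sleeping Experts

Corollary 1 loses the factor $\Lambda_n$ in the *advantage* of the comparator, which on its own would mean linear regret. We first build a learner that compensates by making large, infeasible plays. We then use boosting to return to the simplex, so that $\Lambda_n$ multiplies only the *regret*.

### 4.1 An Unconstrained Learner

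Fix $n$ and a parity predictor of cost $(\rho,\eta)$.

**Algorithm 1** Hashed Learner

> Draw independent sketches $S^b=(h^b,\theta^b)$ for $b\in[K]$. Start one predictor for each element of $\mathcal J$.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. Observe $E_t$. For each $A\subseteq[k_t]$, let $\phi_A=\prod_{b\in A}\theta^b_{e_{t,b}}$.
> 2. Query each predictor $(k_t,a,A)$ with $i_b=h^b(e_{t,b})$ for $b\in A$ and $i_b=1$ for the other $b\in[K]$. Call its answer $v_{a,A}$.
> 3. Output $w_t\in\mathbb R^{k_t}$, where $w_{t,a}=\Lambda_n\sum_A\phi_Av_{a,A}$.
> 4. Receive $y_t\in[-1,1]^{k_t}$. Give the label $\phi_Ay_{t,a}$ to predictor $(k_t,a,A)$.

For a distribution $Q$, let $q_t$ be the law of $\sigma(E_t)$ when $\sigma\sim Q$.

**Lemma 3** *For $Q$ and $n$ as in Corollary 1, and every fixed sequence $(E_t,y_t)$,*
$$\mathbb E\sum_t\langle q_t-w_t,y_t\rangle\le\kappa\Lambda_n\Big(\rho+\eta\sum_t|y_t|^2\Big).$$

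**Proof** Condition on the sketches. For predictor $j$, the maximum in (1) equals the maximum of $|Z_j|$ over the sketched sign vectors. This uses only that negating one $s^b$ negates every parity. The expectation of this maximum is $\mathrm{Hash}_n(Z_j)$.

By construction, $\sum_t\langle w_t,y_t\rangle$ is $\Lambda_n$ times the total gain of the predictors. Summing (1) over $\mathcal J$ gives

$$\mathbb E\sum_t\langle w_t,y_t\rangle\ge\Lambda_n\sum_j\mathrm{Hash}_n(Z_j)-\kappa\Lambda_n\Big(\rho+\eta\sum_t|y_t|^2\Big).$$

Finally, $\sum_t\langle q_t,y_t\rangle=\mathbb E_QF$, so Corollary 1 applies. ■

### 4.2 The Fully Adversarial Setting

The next step adapts the online boosting method of Brukhim et al. (2020) and Hazan and Singh (2021), with an added term for the hints. It is also related to the constraint-removal reduction of Cutkosky and Orabona (2018).

Write $g_t=\mathbf 1-l_t$ for the gains and $\hat g_t=\mathbf 1-m_t$ for their hints. Set $c=2\kappa\Lambda_n\eta$. For $z\in[0,1]^{k_t}$, define

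$$f_t(w,z)=\langle w,z\rangle-\max_az_a-c|z-\hat g_t|^2.$$

This function is concave in $z$. When $w$ is an output of Algorithm 1, its supergradients have norm at most $\Gamma=1+\sqrt K(\Lambda_n(4n)^K+2c)$. Let $M=\lceil K\Gamma^2T^2\rceil$. Over $M$ steps, online projected gradient ascent (Zinkevich, 2003) then has average regret at most $\Gamma\sqrt{K/M}\le1/T$.

**Algorithm 2** Boosted Hashing at Scale $n$

> Start $M$ independent copies of Algorithm 1.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. Observe $E_t$. Collect the outputs $w_t^1,\dots,w_t^M$ and their average $\bar w_t$.
> 2. Play a distribution $\pi_t$ minimizing
> $$H_t(\pi)=\max_{z\in[0,1]^{k_t}}\big\{\langle\bar w_t-\pi,z\rangle-c|z-\hat g_t|^2\big\}.$$
> 3. Run a fresh online gradient ascent on $f_t(w_t^1,\cdot),\dots,f_t(w_t^M,\cdot)$. Let $z_t^r$ be the point it chooses before seeing $w_t^r$.
> 4. Observe $l_t$. Give $y_t^r=g_t-z_t^r$ to copy $r$.

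Step 2 is a convex program in at most $K$ variables.

**Lemma 4** *For $Q$ and $n$ as in Corollary 1, Algorithm 2 satisfies*
$$R_T(Q)\le\kappa\Lambda_n(\rho+4\eta V)+1.$$

**Proof** Fix a round and drop the subscript $t$. By the minimax theorem and the guarantee of gradient ascent,

$$H(\pi)=\max_zf(\bar w,z)\le\frac1M\sum_rf(w^r,z^r)+\frac1T.$$

Taking $z=g$ in the definition of $H$ gives $\langle\bar w-\pi,g\rangle\le H(\pi)+c|g-\hat g|^2$. Add $\langle q-\bar w,g\rangle$ to both sides and use $\max_az_a\ge\langle q,z\rangle$. This yields

$$\langle q-\pi,g\rangle\le\frac1M\sum_r\Big(\langle q-w^r,y^r\rangle-c|z^r-\hat g|^2\Big)+c|g-\hat g|^2+\frac1T.$$

Since $|y^r|^2\le2|g-\hat g|^2+2|z^r-\hat g|^2$, we obtain

$$\langle q-\pi,g\rangle\le\frac1M\sum_r\Big(\langle q-w^r,y^r\rangle-\frac c2|y^r|^2\Big)+2c|g-\hat g|^2+\frac1T. \tag{5}$$

By induction on $r$, the whole sequence $(y_t^r)_t$ is determined by the input and the randomness of copies $1,\dots,r-1$. Conditional on that randomness, it is a fixed sequence for copy $r$. So Lemma 3 and the choice of $c$ give

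$$\mathbb E\sum_t\Big(\langle q_t-w_t^r,y_t^r\rangle-\frac c2|y_t^r|^2\Big)\le\kappa\Lambda_n\rho.$$

Sum (5) over $t$ and take expectations. The left side becomes $R_T(Q)$. ■

**Theorem 2** *Suppose that for every $n$ and $T$ we are given a parity predictor of cost $(R(n,T),0)$. There is a sleeping experts algorithm that runs polynomially many predictors, each with $n\le2N$, and otherwise takes polynomial time, with the following guarantee. On every sequence, for all $\epsilon\in(0,1]$ and all $Q$ of mass at least $\epsilon$,*

$$R_T(Q)\le C_K\ln^{K-1}(n)\,\big(R(n,T)+\sqrt T\big),\qquad n=n(\epsilon).$$

**Proof** Run Algorithm 2 at each scale $n_j=2^{j+1}\le2N$, for $j\ge1$. Combine the runs by Hedge with $\beta=1/\sqrt T$. One of the scales equals $n(\epsilon)$, and Lemma 4 bounds its regret by $\kappa\Lambda_nR(n,T)+1$. Since $V\le KT$, the overhead (3) is at most $\sqrt T\,(K+2\ln\log_2n)$. ■

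Inserting Christiano's predictor (2) gives an unconditional result.

**Corollary 2** *A polynomial-time algorithm achieves, for all $\epsilon$ and all $Q$ of mass at least $\epsilon$,*
$$R_T(Q)\le C_K\sqrt{T\,n^{\lceil K/2\rceil}}\;\ln^{K-1}n,\qquad n=n(\epsilon).$$
*In particular, for $K=2$ and $\epsilon\le e^{-4}$,*
$$R_T(\epsilon)\le C\sqrt{T\ln(1/\epsilon)}\;\ln\ln(1/\epsilon).$$

By Claim 1, the same algorithm adapts to the mixture it is compared with. For $K=2$, suppose that the vector $(\ln(u_i/\min_ju_j))_i$ has norm at most $B$, where $B\ge2$. The regret to $L_T(u)$ is then $O(B\sqrt T\ln B)$. Up to the logarithm, this is the rate of gradient descent on convex losses, although $L_T(u)$ is not convex.

### 4.3 Second-Order Quantile Bounds

**Theorem 3** *A polynomial-time algorithm achieves, for all $\epsilon$ and all $Q$ of mass at least $\epsilon$,*
$$R_T(Q)\le C_K\ln^{K-1}(n)\Big(\sqrt{VD\ln n}+D\ln^2n\Big),\qquad n=n(\epsilon),\quad D=n^{\lceil K/2\rceil}.$$

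**Proof** Let $D'=D\ln(2D)$. We first give a predictor of cost $(D'/\eta,\eta)$ for every $\eta\in(0,1/2]$. It uses matrix multiplicative weights with a second-order correction, as in Hazan and Kale (2010) and Steinhardt and Liang (2014).

Encode the two halves of query $t$ as indices $i\le D<j\le2D$. Let $A_t$ be the $2D\times2D$ matrix with ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Set

$$W_t=\exp\Big(\sum_{s<t}(\eta y_sA_s-\eta^2y_s^2A_s^2)\Big),\qquad v_t=D\,\frac{\operatorname{tr}(W_tA_t)}{\operatorname{tr}W_t}.$$

For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. Together with the Golden–Thompson inequality, this gives $\operatorname{tr}W_{t+1}\le(1+\eta y_tv_t/D)\operatorname{tr}W_t$. Hence

$$\ln\operatorname{tr}W_{T+1}\le\ln(2D)+\frac\eta D\sum_ty_tv_t.$$

Each comparator in (1) corresponds to a vector $x\in\{\pm1\}^{2D}$ for which the parity in round $t$ is $x^\top A_tx/2$. Also $x^\top A_t^2x=2$. Testing the exponent of $W_{T+1}$ on the unit vector $x/\sqrt{2D}$ gives

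$$\ln\operatorname{tr}W_{T+1}\ge\frac\eta D\sum_ty_t\frac{x^\top A_tx}2-\frac{\eta^2}D\sum_ty_t^2.$$

These two bounds prove the claimed cost.

Next suppose that a bound $\bar V\ge\max\{V,1\}$ is known. At each scale use $\eta=\min\{1/2,\sqrt{D'/\bar V}\}$, and combine the scales with $\beta=1/\sqrt{\bar V}$. By Lemma 4 and (3), the regret is at most $C_K\Lambda_n(\sqrt{D'\bar V}+D')$.

Finally, use epochs $r=1,2,\dots$ with $\bar V=2^rK$. End an epoch as soon as its contribution to $V$ exceeds $\bar V-K$. Each round contributes at most $K$, so $\bar V$ is a valid bound within its epoch. The last epoch has $\bar V\le2(V+K)$, and the terms $\sqrt{D'\bar V}$ form a geometric series. The term $D'$ exceeds $\sqrt{D'\bar V}$ in at most $\log_2D'$ epochs. Summing over the epochs gives the theorem. ■

For example, let $m_{t,i}$ be the average of the losses of expert $i$ observed so far. If these losses are $a_1,\dots,a_r$, with running means $\mu_j$, their cumulative variance is

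$$\mathrm{VAR}_i=\sum_j(a_j-\mu_r)^2=\sum_{j\ge2}\frac{j-1}j(a_j-\mu_{j-1})^2.$$

Thus $V\le\sum_i(1+2\,\mathrm{VAR}_i)$, summed over the experts that ever wake up. This is the variance of all the experts. It differs from the variance of the leading ranking, which Bergam and Özcan use.

### 4.4 Lower Bounds

The usual coin-flipping argument shows that Corollary 2 is nearly optimal for $K=2$.

**Claim 2** *Let $1\le r\le\min\{N/2,T\}$ be an integer. Every algorithm has $R_T(2^{-r})\ge\sqrt{rT}/C$ on some sequence with $|E_t|=2$.*

**Proof** Present each of $r$ disjoint pairs $\lfloor T/r\rfloor$ times, with losses $(0,1)$ or $(1,0)$ at random. Give any remaining rounds zero loss. The learner's expected loss is half the number of random rounds. Following the better member of each pair improves on this by $\Omega(r\sqrt{T/r})$ in expectation, and at least a $2^{-r}$ fraction of the rankings do so. ■

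For every $K$, the reduction of Theorem 2 can be reversed. The encoding of conjunctions by rankings follows the idea of Kanade and Steinke (2014).

**Theorem 4** *Suppose that an algorithm for $N\ge2Kn$ sleeping experts has $R_T(16^{-Kn})\le R$ on every sequence with $|E_t|=K$. One run of it gives a parity predictor of cost $(2^{K+1}R,0)$ whose predictions lie in $[-2^K,2^K]$.*

**Proof** Name $2Kn$ of the experts $(b,i,c)$, where $b\in[K]$, $i\in[n]$ and $c\in\{\pm1\}$. On query $(i_1,\dots,i_K)$, draw uniform signs $c_1,\dots,c_K$ and wake the experts $(b,i_b,c_b)$. Let $\chi=\prod_bc_b$, and let $\alpha$ be the probability that the algorithm assigns to $(1,i_1,c_1)$. Predict $v=2^K\chi\alpha$.

On seeing $y$, give $(1,i_1,c_1)$ the loss $(1-\chi y)/2$ and give the other awake experts the loss $1/2$. The algorithm loses $1/2-2^{-K-1}yv$.

Fix $s^1,\dots,s^K$, and call $(b,i,c)$ *true* if $c=s^b_i$. Consider the rankings that order the named experts in four tiers:

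1. false experts with $b\ge2$;
2. true experts with $b=1$;
3. true experts with $b\ge2$;
4. false experts with $b=1$.

Their fraction among all rankings is the reciprocal of a multinomial coefficient, so it is at least $4^{-2Kn}$. Each of them chooses $(1,i_1,c_1)$ exactly when all $K$ awake experts are true. They therefore all have the same total loss, which bounds the loss of the $16^{-Kn}$-quantile from above. Their expected loss in a round is $1/2-2^{-K-1}y\prod_bs^b_{i_b}$. Taking expectations in the regret bound gives (1). ■

Theorems 2 and 4 show that the two problems have the same polynomial-time regret, up to factors of $\ln n$ and a constant rescaling of $n$.

For $K\ge3$, the *noisy $K$-XOR assumption* concerns $n^{K/2-\delta}$ uniform queries from $[n]^K$, for any fixed $\delta>0$. It says that no polynomial-time algorithm distinguishes, with constant advantage, uniform labels from the labels $\prod_bs^b_{i_b}$ of a hidden random assignment, each flipped with probability $1/4$. See Feldman et al. (2015) and Kothari et al. (2017) for supporting lower bounds.

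**Corollary 3** *Under this assumption, no polynomial-time algorithm has $R_T(\epsilon)=O(\sqrt T\,n(\epsilon)^\gamma)$ for a constant $\gamma<K/4$.*

**Proof** Choose $T=n^{K/2-\delta}$ with $K/2-\delta>2\gamma$. Theorem 4 gives a predictor of regret $o(T)$. The statistic $\frac1T\sum_ty_tv_t$ lies in $[-2^K,2^K]$. Its mean is zero for uniform labels and at least $1/2-o(1)$ for planted labels, so it distinguishes the two with constant advantage. ■

### 4.5 Product Priors

Rankings entered the upper bound only through Lemma 2. The method also applies to the local prediction model of Christiano (2014), which includes online max-cut. There, a comparator gives each of $N$ items a label in $[L]$. Each round names $K$ distinct items. The learner chooses a distribution on $[L]^K$ and then sees a loss function from $[L]^K$ to $[0,1]$.

**Theorem 5** *Fix $K$ and $L$, and let $P$ be a given product distribution on $[L]^N$. There is a polynomial-time algorithm whose regret to $P(\,\cdot\mid U)$, for every set $U$ of labelings with $P(U)\ge\epsilon$, is at most*
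$$C_{K,L}\sqrt{T\,(1+\ln(1/\epsilon))^{\lceil K/2\rceil}}.$$

**Proof** Now $F(X)=\sum_{a\in[L]^K}\sum_ty_{t,a}\prod_b\mathbf 1[X_{e_{t,b}}=a_b]$, with $X\sim P$. Decouple and symmetrize as in Lemma 2. The positions outside $A$ contribute the known factor

$$\mu_{t,a,A}=\prod_{b\notin A}P(X_{e_{t,b}}=a_b)\in[0,1].$$

The indicators in the positions of $A$ are removed by (F1). Hence

$$\|F\|_n\le C_K\sum_{a,A}\Big\|\sum_ty_{t,a}\,\mu_{t,a,A}\prod_{b\in A}\xi^b_{e_{t,b}}\Big\|_n.$$

So for $n\ge\max\{4,\ln(1/\epsilon)\}$, Corollary 1 holds for these forms with a constant $\Lambda_n$. In Algorithm 1, use one predictor for each pair $(a,A)$ and replace $\phi_A$ by $\mu_{t,a,A}\phi_A$. Lemmas 3 and 4 then hold with $L^K$ actions and constants depending on $K$ and $L$.

Insert (2), and combine the scales $n\le4T$ as in Theorem 2. The Hedge overhead $O(\sqrt T\ln\log_2n)$ is absorbed by the stated bound. If $\ln(1/\epsilon)>T$, the bound is trivial. ■

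## 5 Conclusion

When boundedly many experts are awake, competing with the top $\epsilon$-fraction of rankings is, up to logarithmic factors, as hard as predicting parities on $\log(1/\epsilon)$ variables. For two awake experts, this gives nearly optimal parameter-free hedging in polynomial time.

Several questions remain. For odd $K$ the equivalence holds, but our explicit bounds only place the exponent of $\log(1/\epsilon)$ between $K/4$ and $(K+1)/4$, the former conditionally. Any better parity predictor transfers through Theorem 2. We do not determine whether the factor $\log\log(1/\epsilon)$ is necessary for $K=2$, and we do not treat nonuniform priors on rankings. Finally, the boosting step uses many copies, and we have not tried to make the running time practical.

## References

Noah Bergam and Arman Özcan. Second-order bounds for sleeping experts. Report, Columbia University.

Nataly Brukhim, Xinyi Chen, Elad Hazan, and Shay Moran. Online agnostic boosting via regret minimization. In *NeurIPS*, 2020.

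Moses Charikar, Kevin Chen, and Martin Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

Kamalika Chaudhuri, Yoav Freund, and Daniel Hsu. A parameter-free hedging algorithm. In *NeurIPS*, 2009.

Paul Christiano. Online local learning via semidefinite programming. In *STOC*, 2014.

Ashok Cutkosky and Francesco Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.

Victor de la Peña. Decoupling and Khintchine's inequalities for U-statistics. *Annals of Probability*, 20, 1992.

Stephen Dilworth and Stephen Montgomery-Smith. The distribution of vector-valued Rademacher series. *Annals of Probability*, 21, 1993.

Ehsan Emamjomeh-Zadeh, Chen-Yu Wei, Haipeng Luo, and David Kempe. Adversarial online learning with changing action sets: Efficient algorithms with approximate regret bounds. In *ALT*, 2021.

Vitaly Feldman, Will Perkins, and Santosh Vempala. On the complexity of random satisfiability problems with planted solutions. In *STOC*, 2015.

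Yoav Freund, Nicholas Harvey, Victor Portella, Yabing Qi, and Yu-Xiang Wang. A second order regret bound for NormalHedge. arXiv:2602.08151, 2026.

Elad Hazan and Satyen Kale. Extracting certainty from uncertainty: Regret bounded by variation in costs. *Machine Learning*, 80, 2010.

Elad Hazan, Satyen Kale, and Shai Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

Elad Hazan and Karan Singh. Boosting for online convex optimization. In *ICML*, 2021.

Varun Kanade and Thomas Steinke. Learning hurdles for sleeping experts. *ACM Transactions on Computation Theory*, 6, 2014.

Robert Kleinberg, Alexandru Niculescu-Mizil, and Yogeshwer Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 80, 2010.

Wouter Koolen and Tim van Erven. Second-order quantile methods for experts and combinatorial games. In *COLT*, 2015.

Pravesh Kothari, Ryuhei Mori, Ryan O'Donnell, and David Witmer. Sum of squares lower bounds for refuting any CSP. In *STOC*, 2017.

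Stanisław Kwapień and Aleksander Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

Alexander Litvak, Vitali Milman, and Gideon Schechtman. Averages of norms and quasi-norms. *Mathematische Annalen*, 312, 1998.

Haipeng Luo and Robert Schapire. Achieving all with no parameters: AdaNormalHedge. In *COLT*, 2015.

Stephen Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 109, 1990.

Ken-ichiro Moridomi, Kohei Hatano, and Eiji Takimoto. Online linear optimization with the log-determinant regularizer. *IEICE Transactions on Information and Systems*, 2018.

Francesco Orabona and Dávid Pál. Coin betting and parameter-free online learning. In *NeurIPS*, 2016.

Iosif Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

Alexander Rakhlin and Karthik Sridharan. Online learning with predictable sequences. In *COLT*, 2013.

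*Rank-induced PL mirror descent: A rank-faithful second-order algorithm for sleeping experts.* arXiv:2509.18138, 2025.

Jacob Steinhardt and Percy Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. In *ICML*, 2014.

John Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15, 1977.

Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
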